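# Resistant second-order analysis of discretely observed functional data: a logarithmic sampling threshold

Claude

*Autonomous unpublished manuscript*

## Summary

Resistant estimators of second-order structure usually require curves that are seen in full. We determine what is achievable when each of $n$ curves is observed at $m$ independent uniform times, with sub-Gaussian errors of constant variance, and a random fraction $\varepsilon$ of the curves is arbitrary. The curves need have no moments. They must have Sobolev smoothness $\alpha>1/2$ and bounded peaks, both relative to their own size, and a nondegenerate spatial dispersion operator. We construct an estimator of this operator with error of order
$$n^{-1/2}+(nm)^{-\alpha/(2\alpha+1)}+\varepsilon+e^{-cm},$$
and show that this is minimax optimal apart from the value of $c$. For sign-symmetric scores and a separated leading eigenvalue, the same bounds hold for the leading principal component, and the lower bound applies to every method. Over this class, order $\log n$ points per curve are therefore necessary and sufficient to attain the rate known for light-tailed data, and order $\log(1/\varepsilon)$ points to keep the bias proportional to $\varepsilon$. In contrast, when the error law is unknown, the spherical covariance operator is not identified beyond order $m^{-2}$.

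*Some key words:* Contamination; Dispersion operator; Minimax rate; Phase transition; Principal component; Sparse functional data.

## 1. Introduction

The covariance of a random function involves its values at only two points at a time. It can therefore be estimated by pooling subjects, even if no single curve can be reconstructed (Yao et al., 2005; Hall et al., 2006). For $n$ light-tailed curves of smoothness $\alpha$, each measured at $m$ random times, the benchmark rate for the mean and for well-separated principal components is $n^{-1/2}+(nm)^{-\alpha/(2\alpha+1)}$; see Cai & Yuan (2011) and, for recent minimax theory of principal components, Yan & Yao (2026). Heavy tails or a few atypical subjects can ruin the estimators that attain it.

Resistant substitutes for the covariance include the spherical covariance operator (Locantore et al., 1999; Gervini, 2008; Boente et al., 2019) and the spatial dispersion operator of Kraus & Panaretos (2012), later called the median covariation (Cardot & Godichon-Baggioni, 2017). Kraus & Panaretos showed that the dispersion and covariance operators share their eigenfunctions whenever the Karhunen–Loève scores are jointly sign-symmetric. Neither independence nor ellipticity is needed. Both substitutes, however, weight a subject by a nonlinear function of its entire trajectory. For noisy discrete data, Kraus & Panaretos suggested smoothing each curve first, and remarked that a direct bias correction would involve higher moments of the errors. Kalogridis & Van Aelst (2023), who treated the location problem, singled out resistant dispersion estimation from discrete data as an important open direction.

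Existing methods for such data take one of three routes. Gervini (2009) and Boente & Salibián-Barrera (2021) assume Student or elliptical models. Shao & Yao (2023) transform the curves pointwise and obtain classical rates for the principal components of the transformed process, which in general differ from those of the original one. Zhong et al. (2022) insert estimated norms into a pairwise spherical covariance. Their error bound contains a term of order $1/m$, so it gives a polynomial rate only when $m$ grows polynomially in $n$.

This paper determines how many points per curve resistance requires, under the regularity conditions of § 2·1. Theorem 1 shows that the dispersion operator can be estimated at the benchmark rate, plus a contamination bias of order $\varepsilon$ and a term that is exponentially small in $m$. The centre, the error variance and the error law are all unknown, and no higher moment of the errors is estimated. Theorem 2 shows that all these terms are unavoidable, even for the leading principal component of a sign-symmetric law. In particular, for bounded $m$ no method estimates that component consistently, uniformly over the class.

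The upper bound uses a special feature of the dispersion operator. It is the spatial median of operators of rank one, but itself has rank at least two. The data thus stay away from the singularity of the median, and the score is analytic. We estimate the score by Taylor expansion and $U$-statistics, a classical device reviewed and developed by Koltchinskii & Li (2023). Here the order of the expansion grows linearly with $m$, and the expected score must stay bounded for arbitrary subjects. The lower bound uses the symmetrization argument of Minsky & Papert (1969) to show that symmetric heavy tails, seen at $m$ points, can imitate an asymmetric contamination of exponentially small mass. Proofs are in the Appendix.

## 2. Second-order inference from discrete observations

### 2·1. *Dispersion operators and the sampling model*

Let $e_1,e_2,\ldots$ be the trigonometric basis of $L^2[0,1]$, with $e_1=1$. Fix $\alpha>1/2$ and put $\|f\|_\alpha^2=\sum_j j^{2\alpha}\langle f,e_j\rangle^2$; this norm dominates a multiple of $\|f\|_\infty$. Unlabelled norms are $L^2$ norms for functions and Hilbert–Schmidt norms for operators. The eigenvalues of a positive operator $\mathscr R$ are $\delta_1(\mathscr R)\ge\delta_2(\mathscr R)\ge\cdots$.

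Let $X$ be a random function. Its centre $\mu$ is the $\rho$-centre of Kraus & Panaretos (2012) for $\rho(u)=(1+u^2)^{1/2}-1$, that is, the unique zero of
$$G(\nu)=E\left\{\frac{\nu-X}{(1+\|\nu-X\|^2)^{1/2}}\right\}.$$
For a centrally symmetric law this is the centre of symmetry. Write $\mathscr P(X;\nu)=(X-\nu)\otimes(X-\nu)$. The spatial dispersion operator $\mathscr R_*$ minimizes $E\{\|\mathscr P(X;\mu)-\mathscr R\|-\|\mathscr P(X;\mu)\|\}$. Its score is
$$\mathscr G(\mathscr R,\nu)=E\left\{\frac{\mathscr R-\mathscr P(X;\nu)}{\|\mathscr R-\mathscr P(X;\nu)\|}\right\},$$
and $\mathfrak D$ denotes the derivative of $\mathscr G$ in $\mathscr R$ at $(\mathscr R_*,\mu)$.

Fix $B\ge1$. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and $B$ and may change from line to line.

*Condition* 1. We have $\|\mu\|_\alpha\le B$ and $E\{\|X\|_\alpha^2/(1+\|X\|^2)\}\le B$.

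*Condition* 2. We have $\|\mathscr R_*\|\le B$, $\delta_2(\mathscr R_*)\ge1/B$, and $\langle\mathscr A,\mathfrak D\mathscr A\rangle\ge\|\mathscr A\|^2/B$ for all $\mathscr A$.

Condition 1 places no restriction on the tails of $\|X\|$. Condition 2 holds for some $B$ whenever $\mathscr R_*$ has rank at least two and $\mathscr P(X;\mu)$ is not concentrated on a line.

Narrow peaks are easily missed by discrete sampling, so for $\kappa\ge1$ we define
$$p(\kappa)=\mathrm{pr}\{\|X\|_\infty>\kappa(1+\|X\|)\}.$$
If $\|X-\mu\|_\alpha/\|X-\mu\|$ is bounded, then $p(\kappa)=0$ for some $\kappa$. This covers every finite Karhunen–Loève expansion with smooth centre and eigenfunctions, whatever its scores.

We observe $n$ independent and identically distributed subjects. A typical subject has a curve distributed as $X$ and provides the pairs $(T_j,Y_j)$, where
$$Y_j=X(T_j)+\eta_j\quad(j=1,\ldots,m).$$

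*Condition* 3. Given $X$, the pairs $(T_j,\eta_j)$ are independent and identically distributed, and $T_j$ is uniform on $[0,1]$. Given $(X,T_j)$, the error $\eta_j$ has mean zero and a constant variance $\sigma^2\ge0$, and $\exp(\eta_j^2/B)$ has expectation at most 2.

With probability at most $\varepsilon$, a subject is atypical. We then assume only that, given some latent variable, its pairs $(T_j,Y_j)$ are independent and identically distributed with $T_j$ uniform. Both its curve and its error law can be arbitrary.

### 2·2. *A resistant and almost unbiased score*

For any function $x$ and positive operator $\mathscr R$, the Eckart–Young theorem gives
$$\|x\otimes x-\mathscr R\|^2=\|x\|^4-2\langle x,\mathscr Rx\rangle+\|\mathscr R\|^2\ge\delta_2(\mathscr R)^2.\tag{1}$$
The weight that the score gives to $x$ is therefore an analytic function of the two scalars $\|x\|^2$ and $\langle x,\mathscr Rx\rangle$. To preserve this property during estimation, we confine trial values $s$, $\nu$ and $\mathscr R$ of $\sigma^2$, $\mu$ and $\mathscr R_*$ to
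$$K_0=[0,B],\qquad K_1=\{\nu:\|\nu\|_\alpha\le B\},$$
$$K_2=\Big\{\mathscr R\succeq0:\ \sum_jj^{2\alpha}\langle e_j,\mathscr Re_j\rangle\le B_1,\ \ \mathrm{tr}\,\mathscr R-\delta_1(\mathscr R)\ge1/B\Big\}.$$
The last constraint excludes operators of rank one and is nevertheless convex. The tuning constants $B_1,C_0,c_0,\lambda$ in this section depend only on $\alpha$ and $B$; the first two are sufficiently large and the last two sufficiently small.

Choose $\kappa\ge1$ and set
$$k=\lfloor m/8\rfloor,\qquad N=\lfloor c_0k/\kappa^4\rfloor,\qquad J=\lceil(nm)^{1/(2\alpha+1)}\rceil.$$
Assume that $N\ge1$ and $n\ge3$; otherwise any fixed elements of $K_0,K_1,K_2$ satisfy Theorem 1 below. Divide the observations of one subject into eight blocks of size $k$, and write $V_{bj}=Y_{bj}-\nu(T_{bj})$ for the $j$th residual in block $b$.

The first block provides the scale $A=1+k^{-1}\sum_jV_{1j}^2$. Let $\tilde V_{bj}$ be $V_{bj}$ clipped at $\pm(kA)^{1/2}$. The last two blocks provide crude estimates of $X-\nu$,
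$$\xi_b=\frac1k\sum_{j=1}^k\tilde V_{bj}\sum_{l\le J}e_l(T_{bj})e_l\quad(b=7,8).$$

The weights come from the following construction. For $z\in\mathbb R^k$, let $U_i(z)$ be the average of all products of $i$ distinct coordinates of $z$, with $U_0=1$. Let $d\in\{1,2\}$, and suppose that for each coordinate $\theta_l$ of $\theta\in\mathbb R^d$ we have two samples of size $k$ with expectation $\theta_l$. Let $\bar\theta_l$ be the mean of the first sample, and let $z^{(l)}$ be the second sample minus $\bar\theta_l$. We estimate $f(\theta)$ by
$$\hat f=\sum_{i\in\{0,\ldots,N\}^d}\frac{\partial^if(\bar\theta)}{i!}\prod_{l=1}^dU_{i_l}(z^{(l)}).\tag{2}$$

We apply (2) to
$$f_1(a)=(1+a)^{-1/2},\qquad f_2(a,q)=(a^2-2q+\|\mathscr R\|^2)^{-1/2}.$$
The two samples for $a$ are $V_{bj}^2-s$ for $b=1,2$. Those for $q$ are $V_{bj}V_{b+1,j}R(T_{bj},T_{b+1,j})$ for $b=3,5$, where $R$ is the kernel of $\mathscr R$. Let $w_1$ be $\hat f_1$ clipped at $\pm C_0A^{-1/2}$, and let $w_2$ be $\hat f_2$ clipped at $\pm C_0A^{-1}$. A weight is set to zero if its radicand is not positive at $\bar\theta$.

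Let $\Pi$ be the projection on the span of $\{e_j\otimes e_l:jl\le J\}$. As in Cai & Yuan (2010), this exploits the tensor-product smoothness of $X\otimes X$. The scores of the subject are
$$S_0=\frac1A\Big(s-\frac1k\sum_j\tilde V_{7j}^2+\langle\xi_7,\xi_8\rangle\Big),\qquad S_1=-w_1\xi_7,\qquad S_2=w_2\{\mathscr R-\Pi(\xi_7\otimes\xi_8)\}.$$

**Proposition 1.** *Let $s\in K_0$, $\nu\in K_1$ and $\mathscr R\in K_2$. Take expectations conditionally on the curve or latent variable of the subject.*

(i) *For every subject, typical or not, and $l=0,1,2$,*
$$\|E(S_l)\|\le C,\qquad E(\|S_l\|^2)\le C\{1+J/k+J\log(eJ)/k^2\}.$$

(ii) *Suppose that Condition 3 holds and the subject is typical, with $\|X\|_\infty\le\kappa(1+\|X\|)$. Put $x=X-\nu$ and $\tau=e^{-N}+J^{-\alpha}(1+\|X\|_\alpha^2)/(1+\|X\|^2)$. Then*
$$|E(S_0)-E(A^{-1})(s-\sigma^2)|\le C\tau,$$
$$\left\|E(S_1)+\frac{x}{(1+\|x\|^2)^{1/2}}\right\|+\left\|E(S_2)-\frac{\mathscr R-x\otimes x}{\|\mathscr R-x\otimes x\|}\right\|\le C(\tau+|s-\sigma^2|).$$

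Part (i) expresses resistance. Part (ii) says that the score of the complete curve is reproduced in expectation, far more accurately than the curve itself could be recovered.

### 2·3. *The estimator and its risk*

Divide the subjects into three groups of size $\lfloor n/3\rfloor$. In group $l=0,1,2$, start from any $\theta_0\in K_l$ and use one subject per step in the recursion
$$\theta_i=\mathrm{proj}_{K_l}\Big\{\theta_{i-1}-\frac{2}{\lambda(i+1)}S_l(\theta_{i-1})\Big\}.\tag{3}$$
Group 0 updates $s$ with $\nu=0$, and its last iterate is $\hat\sigma^2$. Group 1 updates $\nu$ with $s=\hat\sigma^2$ and yields $\hat\mu$. Group 2 updates $\mathscr R$ with $(s,\nu)=(\hat\sigma^2,\hat\mu)$ and yields $\hat{\mathscr R}$. For complete curves, stochastic gradient estimation of $\mathscr R_*$ is due to Cardot & Godichon-Baggioni (2017).

**Theorem 1.** *Under Conditions 1–3, for all $n$, $m$, $\varepsilon$ and $\kappa\ge1$,*
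$$E\{\|\hat{\mathscr R}-\mathscr R_*\|^2+\|\hat\mu-\mu\|^2+(\hat\sigma^2-\sigma^2)^2\}\le Cr^2,$$
*where*
$$r=n^{-1/2}+(nm)^{-\alpha/(2\alpha+1)}+\varepsilon+\exp(-cm/\kappa^4)+p(\kappa).$$

When $p(\kappa)=0$ for a fixed $\kappa$, a multiple of $\log n$ points per curve makes the exponential term negligible. Since the constants do not depend on $\kappa$, unbounded peak ratios are covered too. For a Gaussian process with $E(\|X\|_\alpha^2)<\infty$, Fernique's theorem shows that $p(\kappa)$ decays exponentially in $\kappa^2$, so a multiple of $\log^3n$ points suffices.

Call the law of $X$ sign-symmetric if, for some function $\mu_0$ and orthonormal basis $\{\varphi_j\}$, the law of $X-\mu_0$ is invariant under a change of sign of any one coordinate. By uniqueness, $\mu=\mu_0$ and $\mathscr R_*$ commutes with each of these reflections. Hence the $\varphi_j$ are eigenfunctions of $\mathscr R_*$, and also of the covariance operator if it exists, as in Proposition 2 of Kraus & Panaretos (2012).

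We number these principal components by decreasing eigenvalue of $\mathscr R_*$, and put $d(\varphi,\varphi')=\min(\|\varphi-\varphi'\|,\|\varphi+\varphi'\|)$. If the $j$th eigenvalue is at distance $\Delta>0$ from the others, the $j$th eigenfunction of $\hat{\mathscr R}$ satisfies
$$d(\hat\varphi_j,\varphi_j)\le2^{3/2}\|\hat{\mathscr R}-\mathscr R_*\|/\Delta\tag{4}$$
(Bosq, 2000, Lemma 4.3). This inequality and Markov's inequality give the following consequences of Theorem 1.

**Corollary 1.** (i) *Under Conditions 1–3, if the law of $X$ is sign-symmetric and the $j$th eigenvalue of $\mathscr R_*$ has gap $\Delta$, then $E\{d(\hat\varphi_j,\varphi_j)^2\}\le Cr^2/\Delta^2$.*

(ii) *Let two samples of size $n$ satisfy Conditions 1–3, possibly with different centres, error laws and contaminations, and let $r$ be the larger of their two rates. For a suitable $C$ and any $\gamma\in(0,1)$, the test that rejects equality of the dispersion operators when $\|\hat{\mathscr R}_1-\hat{\mathscr R}_2\|>Cr\gamma^{-1/2}$ has level at most $\gamma$. Its power is at least $1-\gamma$ when the operators differ by more than $2Cr\gamma^{-1/2}$.*

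## 3. Limits to resistance

### 3·1. *A lower bound for all methods*

One might suspect that the exponential term is peculiar to the dispersion operator, and that some other resistant method could recover principal components from boundedly many points. Under sign symmetry alone this is not so.

Let $\mathcal S$ be the class of sign-symmetric laws that satisfy Conditions 1 and 2 and have $p(\kappa)=0$ and $\delta_1(\mathscr R_*)-\delta_2(\mathscr R_*)\ge1/B$. In this section $B$ and $\kappa$ are fixed and exceed constants that depend only on $\alpha$.

**Proposition 2.** *For every $m\ge1$ and $0<t<1/(8m)$, there are laws $\mathsf P_+,\mathsf P_-\in\mathcal S$, each with bounded finite-dimensional support, such that:*

(i) *their leading principal components are at distance at least $c\,9^{-m}$;*

(ii) *the vector $\{X(t_1),\ldots,X(t_m)\}$ has the same distribution under both laws, for all $t_1,\ldots,t_m\in[t,1-t]$.*

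The separation in (i) does not depend on $t$, and measurement error plays no part in the statement.

**Theorem 2.** *Let the errors be standard normal and independent of the curves and times. For all $n,m\ge1$ and $0\le\varepsilon\le1/2$, every estimator $\hat\varphi$ satisfies*
$$\sup E\{d(\hat\varphi,\varphi_1)^2\}\ge c\,\{n^{-1/2}+(nm)^{-\alpha/(2\alpha+1)}+\varepsilon+9^{-m}\}^2,$$
*where the supremum is over $\mathcal S$ and over all contaminations of probability at most $\varepsilon$. The same bound holds for $E(\|\hat{\mathscr R}-\mathscr R_*\|^2)$ and every estimator $\hat{\mathscr R}$.*

Theorems 1 and 2 agree on $\mathcal S$ except for the constant in the exponent, and so they locate two thresholds.

Without contamination, the benchmark rate is attained when $m$ exceeds a large multiple of $\log n$. It is unattainable when $m$ is below a small multiple of $\log n$, and if $m=o(\log n)$ no polynomial rate is possible.

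With contamination and $n\to\infty$, the worst-case error can be made $O(\varepsilon)$ when $m$ exceeds a large multiple of $\log(1/\varepsilon)$, and cannot when $m$ is below a small multiple. For fixed $m$ it does not even tend to zero with $\varepsilon$.

### 3·2. *Comparison with the spherical covariance operator*

The spherical covariance operator $E\{\mathscr P(X;\mu)/\|X-\mu\|^2\}$ and the spatial median have no analogue of (1), since their weights are singular at the centre. This makes them much more demanding of the design.

**Proposition 3.** *There is an error law satisfying Condition 3 for which the following hold for every $m$.*

(i) *Two sign-symmetric laws, satisfying Conditions 1 and 2 with $p(\kappa)=0$, generate identically distributed data, although their spherical covariance operators differ by at least $c\,m^{-2}$.*

(ii) *Two laws generate identically distributed data, although their spatial medians differ by at least $c\,m^{-2}$.*

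*All these laws have uniformly bounded densities on the unit disc of a fixed two-dimensional space.*

When the error law is unknown, root-$n$ estimation of either quantity thus requires at least of order $n^{1/4}$ points per curve. Part (ii) is the reason for using a smooth centre in § 2·1.

### 3·3. *Scope of the results*

Theorem 2 concerns uniform performance over $\mathcal S$. The laws in Proposition 2 contain rare curves whose size increases as $t$ decreases. The theorem does not contradict the consistency of classical estimators at a fixed, uncontaminated, light-tailed law, and it does not apply to narrower models such as the elliptical one.

The estimator of § 2·3 is designed to establish the rate. It depends on $\alpha$, $B$ and $\kappa$, and we have not studied its numerical performance. The exact constant in the exponent, adaptive tuning, and a limiting null distribution for the two-sample test remain open.

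## Appendix

### *Technical material*

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). The mean of $k$ independent centred variables with subexponential norm at most $K$ exceeds $u\le K$ in absolute value with probability at most $2\exp(-cku^2/K^2)$.

**Lemma A1.** *Let $f$ be holomorphic and bounded by $M$ on the polydisc of radius $\varrho$ about $\theta\in\mathbb R^d$, where $d\le2$. Let the samples in (2) be independent, each consisting of independent and identically distributed variables whose deviations from their expectation have subexponential norm at most $K\varrho$, with $K\ge1$. If $1\le N\le ck/K^2$ for a small enough $c$, there is an event $\mathcal A$ with $\mathrm{pr}(\mathcal A^{\rm c})\le Ce^{-2N}$ on which $\bar\theta$ lies in the polydisc and $|\hat f|\le4M$, and*
$$|E(\hat f1_{\mathcal A})-f(\theta)|\le CMe^{-N}.$$

*Proof.* Rescale so that $\varrho=1$, and put $\gamma=e^{-2}/4$. By Bernstein's inequality, $\max_l|\bar\theta_l-\theta_l|\le\gamma/2$ except with probability $Ce^{-2N}$. Condition on such a value of $\bar\theta$. Cauchy's estimate gives $|\partial^if(\bar\theta)/i!|\le M2^{|i|}$.

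Let $z$ be one of the vectors $z^{(l)}$. Its coordinates have mean $b=\theta_l-\bar\theta_l$ and variance $v\le CK^2$, and $E\{U_i(z)\}=b^i$. The conditional mean of $\hat f$ is therefore a Taylor polynomial evaluated at $\theta$, and lies within $CM\gamma^N$ of $f(\theta)$. Expanding $U_i$ in the centred coordinates gives, for $i\le N$,
$$E\{U_i(z)^2\}=\sum_{j=0}^i\binom ij^2\binom kj^{-1}b^{2(i-j)}v^j\le(b^2+iv/k)^i\le\gamma^{2i}.$$
By Minkowski's inequality, the conditional second moment of $\hat f$ is at most $16M^2$.

We next bound $U_i$ pathwise; related inequalities appear in Gopalan & Yehudayoff (2020). Let $h(u)=\min(u^2/2,2u)$. Then $h(u)/u$ is nondecreasing, and $\log|1+w|\le\mathrm{Re}\,w+h(|w|)$ for complex $w$. Put $t_i=i/(\gamma k)$ and suppose that
$$\Big|\frac1k\sum_jz_j\Big|\le\gamma,\qquad\frac1k\sum_j\frac{h(t_N|z_j|)}{t_N}\le\gamma.\tag{A1}$$
For $1\le i\le N$ and $|\zeta|=t_i$, it follows that $|\prod_j(1+\zeta z_j)|\le e^{2i}$. The coefficient of $\zeta^i$ in this product is $\binom kiU_i(z)$, and $\binom ki\ge(k/i)^i$. Cauchy's estimate then gives $|U_i(z)|\le(e^2\gamma)^i=4^{-i}$. If (A1) holds for every $l$, we obtain $|\hat f|\le4M$.

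The variable $h(t_N|z_j|)/t_N$ is at most $2|z_j|$, and its mean is at most $t_NE(z_j^2)/2\le\gamma/2$. Hence (A1) fails with probability at most $Ce^{-2N}$, again by Bernstein's inequality.

Let $\mathcal A$ be the event that $\bar\theta$ is as above and (A1) holds for every $l$. By the Cauchy–Schwarz inequality, restriction to $\mathcal A$ changes the conditional mean of $\hat f$ by at most $CMe^{-N}$. Averaging over $\bar\theta$ completes the proof. □

**Lemma A2.** *The set $K_2$ is closed, bounded and convex. Every $\mathscr R\in K_2$ has a kernel bounded by $C$ and satisfies*
$$c(1+\|x\|^2)\le\|x\otimes x-\mathscr R\|\le C(1+\|x\|^2)\tag{A2}$$
*for all $x$. Under Conditions 1 and 2, $\mathscr R_*\in K_2$ and $E\{(1+\|X\|^2)^{-1}\}\ge c$. Moreover, for $\nu\in K_1$ and $\mathscr R\in K_2$,*
$$\langle G(\nu),\nu-\mu\rangle\ge c\|\nu-\mu\|^2,\qquad\langle\mathscr G(\mathscr R,\mu),\mathscr R-\mathscr R_*\rangle\ge c\|\mathscr R-\mathscr R_*\|^2.\tag{A3}$$

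*Proof.* Write $R_{jl}=\langle e_j,\mathscr Re_l\rangle$. The weighted trace constraint is closed by Fatou's lemma. It gives $\sum_{j>i}R_{jj}\le B_1i^{-2\alpha}$, so the trace is continuous on the set it defines. Since $\delta_1$ is continuous and convex, $K_2$ is closed and convex, and $\|\mathscr R\|\le\mathrm{tr}\,\mathscr R\le B_1$. As $R_{jl}^2\le R_{jj}R_{ll}$, the kernel is bounded by $2(\sum_jR_{jj}^{1/2})^2\le2B_1\sum_jj^{-2\alpha}$.

Choose $i$ with $B_1i^{-2\alpha}\le1/(2B)$. Ky Fan's principle gives $\sum_{j>i}\delta_j(\mathscr R)\le\sum_{j>i}R_{jj}\le1/(2B)$, and hence $\delta_2(\mathscr R)\ge1/(2Bi)$. Together with (1) and the triangle inequality, this proves (A2).

Let $\mathscr P=\mathscr P(X;\mu)$ and $W=\|\mathscr P-\mathscr R_*\|^{-1}$. Conditions 1 and 2 and inequality (1) give $W\le C/(1+\|X\|^2)$, with $C$ independent of $B_1$. Also,
$$\langle\mathscr A,\mathfrak D\mathscr A\rangle=E[W^3\{\|\mathscr A\|^2\|\mathscr R_*-\mathscr P\|^2-\langle\mathscr A,\mathscr R_*-\mathscr P\rangle^2\}]\le E(W)\|\mathscr A\|^2.\tag{A4}$$
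Thus $E(W)\ge1/B$, and $E\{(1+\|X\|^2)^{-1}\}\ge c$. The score equation reads $\mathscr R_*=E(W\mathscr P)/E(W)$. The weighted trace of $\mathscr R_*$ is therefore $E(W\|X-\mu\|_\alpha^2)/E(W)\le C$, and we take $B_1$ to be this bound. Since $\mathrm{tr}\,\mathscr R_*-\delta_1(\mathscr R_*)\ge\delta_2(\mathscr R_*)$, we have $\mathscr R_*\in K_2$.

The derivative of $G$ on $K_1$ is at least $E\{(1+\|X-\nu\|^2)^{-3/2}\}$ times the identity. This factor is at least $c$ by Jensen's inequality, which proves the first part of (A3).

For the second part, put $\mathscr A=\mathscr R-\mathscr R_*$. The derivative of $\langle\mathscr G(\mathscr R_*+u\mathscr A,\mu),\mathscr A\rangle$ in $u\in[0,1]$ is the expectation in (A4) with $\mathscr R_*$ replaced by $\mathscr R_*+u\mathscr A$. This replacement leaves the expression in braces unchanged and, by (A2), changes $W$ by a bounded factor. The derivative is thus at least $c\|\mathscr A\|^2$, and we integrate over $u$. □

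### *Proof of Proposition* 1

(i) Let $(T,V)$ denote a generic time and residual of the subject, and put $\omega(a)=E\{\min(V^2/a,k)\}$ for $a\ge1$. Whatever the law of $V$,
$$\mathrm{pr}\{\omega(A)\ge u\}\le e^{1-u/2}\quad(u>0).\tag{A5}$$
Indeed, $\omega$ is continuous and decreases to zero. We may assume that $\omega(1)\ge u$, and we let $a$ be the largest point with $\omega(a)\ge u$. If $\omega(A)\ge u$, then $A\le a$, and so $H=\sum_j\min\{V_{1j}^2/(ka),1\}\le1$. The summands lie in $[0,1]$ and have mean at least $u/k$. Hence $E(e^{-H})\le\{1-u/(2k)\}^k\le e^{-u/2}$, and Markov's inequality gives (A5).

Condition on blocks 1–6, which determine $A$, $w_1$ and $w_2$. Put $v=E(\tilde V^2)=A\omega(A)$ and $g(t)=E(\tilde V\mid T=t)$, so that $\|g\|^2\le v$. Let $\Pi_J$ be the projection on $e_1,\ldots,e_J$. Then $\xi_7$ and $\xi_8$ are independent with mean $\Pi_Jg$, and $E(\langle\xi_b,e_l\rangle^2)\le\langle g,e_l\rangle^2+2v/k$. Because the weights are clipped,
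$$\|E(S_l\mid\text{blocks 1–6})\|\le C\{1+\omega(A)\}\quad(l=0,1,2).\tag{A6}$$
There are at most $J\log(eJ)$ pairs with $jl\le J$, so
$$E(\|\xi_7\|^2)\le v(1+2J/k),\qquad E\{\|\Pi(\xi_7\otimes\xi_8)\|^2\}\le v^2\{1+4J/k+4J\log(eJ)/k^2\}.$$

For $S_0$, the bound $\tilde V^2\le kA$ gives $E\{(k^{-1}\sum_j\tilde V_{7j}^2)^2\}\le v^2+Av$. The covariance operator of $\xi_7$ is dominated by $k^{-1}\Pi_J\mathscr M\Pi_J$, where $\mathscr M$ is multiplication by $E(\tilde V^2\mid T=t)$. This function has squared norm at most $kAv$, so $\|\Pi_J\mathscr M\Pi_J\|^2\le2JkAv$. Consequently
$$E(\langle\xi_7,\xi_8\rangle^2)=\|E(\xi_7\otimes\xi_7)\|^2\le2v^2+4JAv/k.$$

The conditional second moment of each score is thus at most $C\{1+\omega(A)\}^2\{1+J/k+J\log(eJ)/k^2\}$. Taking expectations and using (A5) proves (i).

(ii) Put $L=1+\|x\|^2$, which is comparable to $1+\|X\|^2$. The residual $V$ has sub-Gaussian norm at most $C\kappa L^{1/2}$. The variables used for $a$ and $q$ therefore have subexponential norm at most $C\kappa^2L$. Their means are $\|x\|^2+\sigma^2-s$ and $\langle x,\mathscr Rx\rangle$.

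Condition 3 implies $\sigma^2\le B$. By Bernstein's inequality, the event $\mathcal B=\{L/2\le A\le(B+2)L\}$ fails with probability at most $2e^{-2N}$. On $\mathcal B$,
$$E\{V^21(V^2>kA)\mid A\}\le C\kappa^2L\exp(-ck/\kappa^2)\le CLe^{-2N},$$
provided that $c_0$ is small. Hence, on $\mathcal B$,
$$\|g-x\|\le CL^{1/2}e^{-N},\qquad|v-\|x\|^2-\sigma^2|\le CLe^{-2N}.\tag{A7}$$
The truncation errors satisfy
$$\|x-\Pi_Jx\|\le J^{-\alpha}\|x\|_\alpha,\qquad\|x\otimes x-\Pi(x\otimes x)\|\le J^{-\alpha}\|x\|_\alpha^2.\tag{A8}$$

By (A5), (A6) and the Cauchy–Schwarz inequality, an event that is determined by blocks 1–6 and has probability at most $Ce^{-2N}$ contributes at most $Ce^{-N}$ to $E(S_l)$. The conditional mean of $S_0$ is $A^{-1}(s-v+\|\Pi_Jg\|^2)$, so the assertion for $S_0$ follows from (A7) and (A8).

By (1) and (A2), there is a constant $c_1>0$ such that $f_1$ and $f_2$ are holomorphic on the polydisc of radius $2c_1L$ about $(\|x\|^2,\langle x,\mathscr Rx\rangle)$. They are bounded there by $CL^{-1/2}$ and $CL^{-1}$, respectively. If $|s-\sigma^2|>c_1$, the remaining assertion follows from (i). Otherwise Lemma A1 applies with $\varrho=c_1L$ and $K=C\kappa^2$.

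On $\mathcal A\cap\mathcal B$ the weights are not clipped, provided that $C_0$ is large. Lemma A1 and Cauchy's estimate for $\partial f_2/\partial a$ give
$$\big|E(w_21_{\mathcal A\cap\mathcal B})-\|\mathscr R-x\otimes x\|^{-1}\big|\le CL^{-1}(e^{-N}+|s-\sigma^2|).$$
The conditional mean of $S_2$ is $w_2\{\mathscr R-\Pi(g\otimes g)\}$. On $\mathcal A\cap\mathcal B$ we have $|w_2|\le C/L$, and by (A7) and (A8) the expression in braces is within $CL\tau$ of $\mathscr R-x\otimes x$. The latter has norm at most $CL$, which proves the assertion for $S_2$. The same argument applies to $S_1$, whose conditional mean is $-w_1\Pi_Jg$, with $L^{1/2}$ in place of $L$. □

### *Proof of Theorem* 1

We begin with a standard calculation for stochastic approximation (Nemirovski et al., 2009), allowing for bias. Suppose that $\theta_*\in K_l$ and that $\langle F(\theta),\theta-\theta_*\rangle\ge\lambda\|\theta-\theta_*\|^2$ on $K_l$. Suppose also that $\|E\{S_l(\theta)\}-F(\theta)\|\le b$ and $E\{\|S_l(\theta)\|^2\}\le\Sigma$ there.

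Projection is nonexpansive, and $2bu^{1/2}\le\lambda u+b^2/\lambda$. Hence $u_i=E(\|\theta_i-\theta_*\|^2)$ satisfies
$$u_i\le\frac{i-1}{i+1}u_{i-1}+\frac{2b^2}{\lambda^2(i+1)}+\frac{4\Sigma}{\lambda^2(i+1)^2}.$$
Multiplying by $i(i+1)$ and summing yields
$$u_i\le\lambda^{-2}\{b^2+4\Sigma/(i+1)\}.\tag{A9}$$

Apply (A9) to each group, conditionally on the preceding groups. The three maps $F$ are $\bar w(s-\sigma^2)$, $G(\nu)$ and $\mathscr G(\mathscr R,\mu)$, where $\bar w$ is the expectation of $A^{-1}$ for a typical subject when $\nu=0$. Jensen's inequality gives $\bar w\ge E\{(1+\|X\|^2+\sigma^2)^{-1}\}\ge c$. Together with (A3), this provides a common value of $\lambda$.

By Proposition 1(i), atypical subjects and those with $\|X\|_\infty>\kappa(1+\|X\|)$ contribute at most $C\{\varepsilon+p(\kappa)\}$ to the bias. Proposition 1(ii) and Condition 1 control the other subjects. In addition, (A2) and the inequality $\|y/\|y\|-z/\|z\|\|\le2\|y-z\|/\|y\|$ give
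$$\|\mathscr G(\mathscr R,\hat\mu)-\mathscr G(\mathscr R,\mu)\|\le C\|\hat\mu-\mu\|.$$
With $b_0=e^{-N}+J^{-\alpha}+\varepsilon+p(\kappa)$, the three biases are therefore at most
$$Cb_0,\qquad C(b_0+|\hat\sigma^2-\sigma^2|),\qquad C(b_0+|\hat\sigma^2-\sigma^2|+\|\hat\mu-\mu\|).$$
Successive applications of (A9) bound all three mean squared errors by
$$C\Big\{b_0^2+\frac1n+\frac J{nk}+\frac{J\log(eJ)}{nk^2}\Big\}.$$

Here $J/(nk)\le CJ^{-2\alpha}$. If $k\ge\log(eJ)/8$, the last term is at most $8J/(nk)$. Otherwise it is at most $CJ^{-1}\log(eJ)\le CJ^{-1/4}\le Ce^{-2k}\le Ce^{-2N}$. Finally, $e^{-N}\le C\exp(-cm/\kappa^4)$. □

### *Proof of Proposition* 2

*Step* 1: *a family of laws on a circle.* Let $g_1(u)=2^{1/2}\cos2\pi u$ and $g_2(u)=2^{1/2}\sin2\pi u$. Let $\mathsf Q_\theta$ be the law of $g_1\cos\phi+g_2\sin\phi$, where $\phi$ has density
$$q_\theta(\phi)=\{1+\tfrac12\cos2(\phi-\theta)\}/(2\pi).$$
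This law is sign-symmetric with respect to the axes $g_1,g_2$ rotated by $\theta$. Direct calculation gives
$$\mathsf Q_{\pi/4-\theta}-\mathsf Q_{\pi/4+\theta}=\sin(2\theta)(\mathsf Q_0-\mathsf Q_{\pi/2}).\tag{A10}$$

Under $\mathsf Q_0$ the operators $X\otimes X$ fill a circle. Their spatial median is unique, lies in the convex hull of the circle, and is diagonal by symmetry. It therefore equals $\{(1+y)g_1\otimes g_1+(1-y)g_2\otimes g_2\}/2$, where $y\in[-1,1]$ minimizes $E|e^{2\mathrm i\phi}-y|$. This convex function has derivative $-1/4$ at $0$ and positive left derivative at $1$. Thus $0<y<1$ and $\delta_1>\delta_2>0$. Since the circle is not contained in a line, (A4) shows that $\mathfrak D$ is bounded below by a positive multiple of the identity.

Now consider $(1-\beta)\mathsf Q_\theta+\beta\mathsf N$, where $\mathsf N$ is any law symmetric about zero. The first part of its objective function is strongly convex near the minimizer just found, and the second part is $\beta$-Lipschitz. For $\beta$ below an absolute constant $\beta_0$, the dispersion operator therefore moves by at most $C\beta$. The second part contributes a positive semidefinite term to $\mathfrak D$. Condition 2 and the eigenvalue gap thus persist, uniformly in $\theta$ and $\mathsf N$.

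*Step* 2: *a component that is invisible at $m$ points.* Fix a nonzero smooth function $b$ supported in $[1/4,3/4]$, and put
$$\chi_i(u)=\{b''+(\pi/m)^2b\}(2mu-i)\quad(i=0,\ldots,2m-1).$$
These functions have disjoint supports, and integration by parts shows that they are orthogonal to $g_1$ and $g_2$. The norm of $b''+yb$ is bounded away from zero for $y\in[0,\pi^2]$, because it is continuous in $y$ and never vanishes.

Let $\mathsf M_l$ be the law of $Z=\sum_{i\in I}\pm\chi_i$, where $I$ is a uniformly chosen set of $l$ indices and the signs are independent and fair. For $m\le l\le2m$,
$$\|Z\|\ge c,\qquad\|Z\|_\infty\le C,\qquad\|Z\|_\alpha\le Cm^{\lceil\alpha\rceil}.\tag{A11}$$

The values of $Z$ at $m$ given points involve some number $j\le m$ of the coefficients. A specified pattern of these coefficients with $i$ nonzero entries has probability $2^{-i}(l)_i(2m-l)_{j-i}/(2m)_j$, where $(l)_i$ is a falling factorial. This is a polynomial in $l$ of degree at most $m$.

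Let $a_m,\ldots,a_{2m}$ be the Lagrange weights for extrapolation from the nodes $m,\ldots,2m$ to $0$. Then the signed measure $\sum_la_l\mathsf M_l$ has the same $m$-point marginals as $\mathsf M_0$, the point mass at the zero function. Moreover,
$$|a_l|=\frac ml\binom{2m}m\binom m{l-m},\qquad1\le\Lambda=\sum_l|a_l|\le8^m.$$

*Step* 3: *orthogonal imitations of $g_1$ and $g_2$.* Regard $[0,1]$ as a circle. Choose smooth functions $h_1$ and $h_2$, respectively even and odd, supported in $(-t,t)$ and satisfying $\langle h_j,g_j\rangle=1$. Put $\psi_j=g_j-h_j$. By parity and disjointness of supports, $g_1,g_2,\psi_1,\psi_2,\chi_0,\ldots,\chi_{2m-1}$ are mutually orthogonal. Yet $\psi_j=g_j$ on $[t,1-t]$.

For $\theta\in\{0,\pi/2\}$ and $m\le l\le2m$, let $\mathsf N_{\theta,l}$ be the law of
$$X=\psi_1\cos\phi+\psi_2\sin\phi+DZ,$$
where $\phi\sim q_\theta$ and $Z\sim\mathsf M_l$ are independent and $D$ is a constant. By (A11), for $D$ large enough every such curve satisfies $\|X\|_\infty\le C\|X\|$ and $\|X\|_\alpha\le Cm^{\lceil\alpha\rceil}\|X\|$.

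Collecting positive and negative terms, write
$$\sum_la_l(\mathsf N_{0,l}-\mathsf N_{\pi/2,l})=\Lambda(\mathsf N_+-\mathsf N_-),\tag{A12}$$
where $\mathsf N_+$ and $\mathsf N_-$ are probability mixtures of the $\mathsf N_{\theta,l}$. By Step 2, the signed measure (A12) has the same $m$-point marginals on $[t,1-t]$ as $\mathsf Q_0-\mathsf Q_{\pi/2}$.

*Step* 4: *the two laws.* Put $\beta=\beta_0m^{-2\lceil\alpha\rceil}$, and define $\theta\in(0,\pi/4)$ by $(1-\beta)\sin2\theta=\beta/\Lambda$. Let
$$\mathsf P_\pm=(1-\beta)\mathsf Q_{\pi/4\pm\theta}+\beta\mathsf N_\pm.$$
Equations (A10) and (A12) give assertion (ii).

Each of these laws is sign-symmetric with respect to its own rotated axes together with the $\psi_j$ and $\chi_i$. The choice of $\beta$ ensures Condition 1, Step 3 gives $p(\kappa)=0$, and Step 1 gives Condition 2 and the gap. The constants involved depend only on $\alpha$, so $\mathsf P_\pm\in\mathcal S$.

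The dispersion operators are diagonal in these orthogonal systems and close to those of $\mathsf Q_{\pi/4\pm\theta}$. Their leading eigenfunctions are therefore exactly the axes at angles $\pi/4\pm\theta$. Since $2\theta\ge\beta\,8^{-m}\ge c\,9^{-m}$, assertion (i) follows. □

### *Proof of Theorem* 2

It suffices to obtain each of the four terms separately. We use Le Cam's two-point bound and Assouad's lemma (Tsybakov, 2009, Theorems 2.2 and 2.12).

For the exponential term, take $t=1/(9nm)$ in Proposition 2. With probability at least $7/9$, all observation times lie in $[t,1-t]$. The two distributions of the data are then within total variation distance $2/9$, which gives the term $9^{-m}$.

For the parametric term, the chi-squared divergence between $\mathsf Q_\theta$ and $\mathsf Q_0$ is at most $C\theta^2$. Taking $\theta=cn^{-1/2}$ gives the term $n^{-1/2}$.

For contamination, we argue as in Chen et al. (2018). With $\theta=c\varepsilon$, write $\mathsf Q_0-\mathsf Q_\theta=y(\mathsf H-\mathsf H')$, where $y\le\varepsilon$ and $\mathsf H,\mathsf H'$ are probability laws. The contaminated laws $(\mathsf Q_0+y\mathsf H')/(1+y)$ and $(\mathsf Q_\theta+y\mathsf H)/(1+y)$ coincide, which gives the term $\varepsilon$.

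For the remaining term, let $a^2=c_2/(nm)$ with $c_2$ small, and let $J$ be as in § 2·2. For $z\in\{-1,1\}^J$, put
$$u_z=(1-Ja^2)^{1/2}g_1+a\sum_{j=1}^Jz_je_{j+3}.$$
Then $\|u_z\|=1$, $\|u_z\|_\alpha\le C$ and $u_z$ is orthogonal to $g_2$. The law of $u_z\cos\phi+g_2\sin\phi$, with $\phi\sim q_0$, belongs to $\mathcal S$ and has leading component $u_z$.

Changing one coordinate of $z$ gives a Kullback–Leibler divergence of at most $2nma^2=2c_2$ between the data distributions, even if the angles $\phi$ are revealed. Also, $d(u_z,u_{z'})^2$ is $4a^2$ times the Hamming distance between $z$ and $z'$. Assouad's lemma yields a risk of at least $cJa^2\ge c(nm)^{-2\alpha/(2\alpha+1)}$.

Finally, any estimator of $\mathscr R_*$ can be projected on $K_2$ without increasing its error. By (4), it then yields an estimator of $\varphi_1$ whose error is at most $2^{3/2}B$ times as large. This proves the last assertion. □

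### *Proof of Proposition* 3

The argument is one of moment matching, as used for binomial mixtures by Tian et al. (2017). Given $X(T)=y$ with $y^2\le2$, let $Y$ equal $\pm2$ with probabilities $(1\pm y)^2/8$, and $0$ with probability $(3-y^2)/4$. The error is bounded, with mean zero and variance one. For $X=x_1g_1+x_2g_2$ with $(x_1,x_2)$ in the unit disc, the likelihood of a subject is a polynomial in $(x_1,x_2)$ of degree at most $2m$.

Use polar coordinates $(\varrho,\phi)$ and, for $j=1,2$, let
$$H_j=\varrho^jP_m^{(j,0)}(1-2\varrho^2)\cos j\phi,$$
where $P_m^{(j,0)}$ is a Jacobi polynomial. This Zernike polynomial has degree $2m+j$ and is orthogonal on the disc to all polynomials of lower degree. It satisfies $|H_j|\le1$ (Szegő, 1975, Theorem 7.2). For a small absolute constant $\gamma$, the densities $1/\pi$ and $(1+\gamma H_j)/\pi$ therefore generate the same data distribution.

Under the first density $E(\cos j\phi)=0$. Under the second, Rodrigues' formula and $m$ integrations by parts give
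$$E(\cos j\phi)=\frac\gamma2\int_0^1y^{j/2}P_m^{(j,0)}(1-2y)\,\mathrm dy=\frac{\gamma j}{(2m+j)(2m+j+2)}.$$

For $j=2$ both laws are sign-symmetric, and $E(\cos2\phi)$ is the difference between the diagonal entries of the spherical covariance operator. Condition 1 and $p(\kappa)=0$ are immediate. The dispersion operator of the uniform law is a positive multiple of the projection on the plane, so the perturbation argument in Step 1 of the proof of Proposition 2 gives Condition 2. This proves (i).

For $j=1$, the spatial median score of the second law has norm at least $cm^{-2}$ at the origin, which is the spatial median of the first. This score is Lipschitz, with constant at most $2\sup_\nu E(\|X-\nu\|^{-1})\le C$. Its zero is therefore at distance at least $cm^{-2}$ from the origin, which proves (ii). □
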